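# NOISE TOLERANCE OF SINGLE-LINKAGE CLUSTERING IN PIECEWISE AFFINE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Ferrari-Trecate and Muselli (2003) fits an affine model to the $c$ nearest neighbors of each datapoint and clusters the fits by single linkage. Under a separation assumption, it classifies a fixed dataset optimally if the noise is small enough. We study how small the noise must be, for $N$ independent uniform regressors in dimension $n\ge3$ and worst-case bounded noise. For every piecewise affine map with at least two submodels, with high probability no preset threshold and no $c$ up to a small fraction of $N$ tolerate a noise level above $N^{-\gamma}$, where $\gamma>0$ depends only on $n$. When $c$ is a fixed small fraction of $N$, the bound is $N^{-(n-2)/(2n)}$ up to logarithms. An example shows that this exponent is exact.

**Keywords:** Piecewise affine regression, bounded noise, single linkage, lower bounds.

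## 1. INTRODUCTION

Let $\mathbb X\subset\mathbb R^n$ be a bounded polyhedron, partitioned into polyhedral regions $\bar{\mathcal X}_1,\dots,\bar{\mathcal X}_{\bar s}$. A Piece-Wise Affine (PWA) map is given by
$$f(x)=f_q(x)=[\,x^T\ 1\,]\bar\theta_q\quad\text{for }x\in\bar{\mathcal X}_q,$$
and is observed through the samples
$$y(k)=f(x(k))+\eta(k),\qquad k=1,\dots,N.$$
The noise has *level* $\beta$ if $|\eta(k)|\le\beta$ for all $k$. An algorithm achieves *optimal classification* if it returns exactly $\bar s$ sets of datapoints, one for each region and containing only points of that region. Some points may be left unclassified.

Classification was reduced to the clustering of local fits in (Ferrari-Trecate *et al.*, 2003), and conditions for the success of the K-means version were given in (Ferrari-Trecate and Schinkel, 2003). The single-linkage version (Ferrari-Trecate and Muselli, 2003) also estimates $\bar s$. Its guarantee concerns a fixed dataset that represents each submodel well enough. If the fits that mix submodels stay apart from each other and from the remaining fits, then some positive noise level is tolerated. The level is not quantified, and enlarging the local datasets is the suggested remedy against noise. Later work includes other bounded-error algorithms (Bemporad *et al.*, 2005) and computational limits (Lauer, 2015). We know of no published rate for the noise tolerance of this algorithm.

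Single linkage itself is well studied for independent observations (Hartigan, 1981; Penrose, 1995), also in the presence of outliers (Arias-Castro, 2011; Klutchnikoff *et al.*, 2022). These results do not cover local fits, which share data and can be moved by a noise that depends on all the regressors.

We consider independent uniform regressors in dimension $n\ge3$, and local datasets holding at most a small fraction of the sample. In Section 3 we show that, for every map with $\bar s\ge2$ and every such tuning, the tolerated worst-case noise level vanishes polynomially in $N$. For local datasets of linear size it is at most $N^{-(n-2)/(2n)}$, up to logarithms. In Section 4 we give a map and a domain on which the unmodified algorithm attains this rate, without using any separation assumption.

The exponent has a simple origin. Near a flat boundary between two regions, the local fits depend essentially on two coordinates, so they form chains with steps of order $N^{-1/2}$. Noise can spread the other fits in $n$ dimensions, with spacing $\beta N^{-1/n}$. The threshold must lie between these two scales.

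## 2. THE ALGORITHM AND ITS NOISE TOLERANCE

The algorithm has parameters $c\ge n+2$ and $\ell>0$.

**1. Local regression.** The Local Dataset (LD) $\mathcal C_j$ consists of the $c$ datapoints whose regressors are closest to $x(j)$, including the $j$-th. Its least squares affine fit is the Local Parameter Vector (LPV) $\theta_j$. An LD is *pure* if it lies in one region.

**2. Clustering.** Indices $i$ and $j$ are joined by an edge if $\|\theta_i-\theta_j\|<\ell$. The clusters are the connected components. A cluster is *accepted* if it has more than $c$ elements.

**3. Estimation.** The datapoints indexed by each accepted cluster form one output set, from which a submodel is estimated.

*Assumption 1.* We have $n\ge3$ and $\bar s\ge2$. The $\bar\theta_q$ are distinct. The domain and the regions are convex with nonempty interior. The regressors are independent, with the uniform law $\mu$ on $\mathbb X$.

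*Definition 1.* The *noise tolerance* $\beta^*(N,c)$ is the supremum of the $\beta$ for which some threshold $\ell$ gives optimal classification for every noise of level $\beta$. It is zero if there is no such $\beta$.

Thus the threshold may depend on $f$, $\beta$ and the regressors, but not on the noise realization.

Assumption 1 is in force throughout. "W.h.p." means with probability tending to one as $N\to\infty$. The letters $C$ and $\kappa$ denote positive constants, independent of $N,c,\beta,\ell$, that may change from line to line. We identify an affine function with its parameter vector $\theta$, and write $\theta(z)$ for its values and $\nabla\theta$ for its slope. The concentration inequalities we use are in (Boucheron *et al.*, 2013).

Fix a ball $B(p^\circ,r^\circ)\subset\mathbb X$ whose two halves lie in different regions, numbered 1 and 2. We assume $c\le\varepsilon_0N$, where $\varepsilon_0$ is small in terms of $n$, $r^\circ$ and $\operatorname{diam}\mathbb X$ only.

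The population counterpart of an LD is the *window* $W(x)=B(x,R(x))\cap\mathbb X$, where $R(x)$ is defined by $\mu(W(x))=c/N$. Let $r\asymp(c/N)^{1/n}$ be the radius of a window that is a full ball, and put
$$\omega=\sqrt{(\log N)/c}.$$
The function $R$ is 1-Lipschitz. By considering the convex hull of $x$ and $B(p^\circ,r^\circ)$, we see that $r\le R(x)\le Cr$ and that
$$\text{some point of }\partial B(x,R(x))\text{ is at distance at least }\kappa r\text{ from }\mathbb R^n\setminus\mathbb X. \tag{1}$$
Let $\Pi_xh$ and $\hat\Pi_jh$ be the least squares affine fits of a function $h$ on $W(x)$ and on the regressors of $\mathcal C_j$. By (1), each window contains a ball of radius $\kappa r$. Its normalized Gram matrix in the coordinates $(z-x)/r$ is therefore uniformly positive definite. Returning to the original coordinates costs a factor $C/r$, so
$$\|\Pi_xh-\Pi_{x'}h\|\le Cr^{-2}\|x-x'\|\sup|h|. \tag{2}$$

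*Lemma 1.* Let $\mathcal H$ be a deterministic family of $N^{O(1)}$ bounded measurable functions. W.h.p., for all $j$, all $h\in\mathcal H$ and all $\log^2N\le c\le\varepsilon_0N$, the radius of $\mathcal C_j$ is $(1+O(\omega))R(x(j))$ and
$$\|\hat\Pi_jh-\Pi_{x(j)}h\|\le C(\omega/r)\sup|h|.$$

*Proof.* Let $\sup|h|=1$. Consider the balls of radius at most $Cr$ whose center and radius lie on a grid of mesh $N^{-2}$. Let $p$ be a monomial of degree at most two in the local coordinates. By Bernstein's inequality and a union bound, the sums of $p$ and of $hp$ over the regressors in each such ball are within $Cc\omega$ of their means. Any other ball of comparable radius lies between two grid balls whose measures differ by $O(N^{-2})$.

Taking $p=1$ and using (1) gives the radius estimate. The normalized normal equations of the two fits then differ by $O(\omega)$, which gives the second claim. □

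## 3. LIMITS OF SINGLE-LINKAGE CLUSTERING

Each of the next four lemmas holds w.h.p., simultaneously for all $c\le\varepsilon_0N$, $\beta$ and $\ell$ in the stated ranges. We start with small LDs, for which noise can make LPVs from different regions coincide.

*Lemma 2.* There is $\gamma_1>0$, depending only on $n$, with the following property. If $c\le N^{\gamma_1}$, some noise of level $N^{-\gamma_1}$ prevents optimal classification for every $\ell$.

*Proof.* On the hyperplane between regions 1 and 2, choose $M\asymp r^{1-n}$ sites $p$ such that the balls $B(p,3r)$ are disjoint and lie in $B(p^\circ,r^\circ)$. Put $d=ar/c$, with $a$ a small constant. Call $p$ *good* if $B(p,d)$ contains two regressors from different regions that have the same LD, this LD lies in $B(p,2r)$, and its noiseless fit $F_p$ satisfies $\|F_p\|\le C\sqrt c/r$.

With probability at least $\kappa c^{2-2n}$, the ball $B(p,d)$ contains exactly two regressors, one on each side. Condition on this event. Let $D$ and $D'$ be the $(c-2)$-th and $(c-1)$-th smallest distances from $p$ of the other regressors. The following events have joint probability at least $1/2$.

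- $r/10\le D\le2r$. This follows from the inequalities of Markov and Chebyshev.
- $D'-D>2d$. Given $D\le2r$, this fails with probability $O(cd/r)=O(a)$.
- Some $n$ of the $c-2$ nearest other regressors span, with $p$, a simplex of volume at least $\kappa r^n$. Indeed, given $D$, one of them is uniform on the sphere of radius $D$, and the rest are independent and uniform in the annulus with radii $d$ and $D$.

The first two events imply that the central points share an LD contained in $B(p,2r)$. The third remains true, for small $a$, with $p$ replaced by a central point. The fitted values on the LD are at most $\sqrt c\sup|f|$ in modulus, so $\|F_p\|\le C\sqrt c/r$. Hence $p$ is good with probability at least $\kappa c^{2-2n}$.

Goodness depends only on the regressors in $B(p,3r)$. By the Efron–Stein inequality, the number of good sites has variance at most $CcM$. So there are at least $\kappa Mc^{2-2n}$ of them, except with probability $Cc^{4n-3}/M$. For small $\gamma_1$, the sum of these probabilities over $c\le N^{\gamma_1}$ tends to zero.

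Let $\beta=N^{-\gamma_1}$. For each good $p$, the affine functions within $\beta$ of $F_p$ on $B(p,2r)$ fill a volume of at least $\kappa\beta^{n+1}r^{-n}$ in parameter space. All these sets lie in one ball of radius $C\sqrt c/r$. By averaging, some $F$ belongs to at least
$$\kappa Mc^{2-2n}\,\beta^{n+1}r\,c^{-(n+1)/2}\ \ge\ \kappa\beta^{n+1}c^{-3n}r^{2-n}$$
of them. Since $n\ge3$, this exceeds $c$ for small $\gamma_1$.

The corresponding LDs are disjoint. Use the noise $F-F_p$ on each of them, and zero elsewhere. More than $c$ LPVs, coming from both regions, now equal $F$. □

For larger LDs, we first show that the threshold must be small.

*Lemma 3.* If $c\ge\log^2N$ and $\ell\ge C\omega/r$, then for noiseless data some accepted cluster contains points of two regions.

*Proof.* Let $\nu$ be the unit normal to the hyperplane between regions 1 and 2. Let $E$ be a two-dimensional subspace containing $\nu$ and $\nabla(f_2-f_1)$. In $B(p^\circ,r^\circ)$, the function $f-f_1$ depends only on the projection on $E$. By symmetry, its fit on a ball has slope in $E$. Hence, for $x\in B(p^\circ,r^\circ/2)$, the vector $\Pi_xf$ depends only on the projection of $x$.

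Let $t$ run from $-2r$ to $2r$ in steps of about $r\omega$. The points of $B(p^\circ,r^\circ/2)$ whose projection is within $r\omega$ of that of $p^\circ+t\nu$ have measure at least
$$\kappa r^2\omega^2\ge\kappa r^{2-n}(\log N)/N\ge5(\log N)/N,$$
provided $\varepsilon_0$ is small. W.h.p. each of these sets contains a regressor.

By (2) and Lemma 1, the LPVs of consecutive such regressors differ by $O(\omega/r)$. The first and last LDs are pure, so $\bar\theta_1$ and $\bar\theta_2$ are in the same cluster. It is accepted because, for small $\varepsilon_0$, more than $c$ LPVs equal $\bar\theta_1$. □

The next two lemmas show that small thresholds also fail.

*Lemma 4.* Let $N^{\gamma_1}\le c\le N^{6/(n+4)}$, $\beta\ge C(r+\omega)$ and $\ell\le\kappa\beta c^{-1/n}/r$. Then some noise of level $\beta$ produces two accepted clusters that both contain points of region 1.

*Proof.* In this range $r$ and $\omega$ tend to zero. We plant a false submodel whose parameters are far from all noiseless LPVs.

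*The noiseless LPVs.* Consider all hyperplanes bounding $\mathbb X$ or a region, and call *vertex* the intersection of any $n$ independent ones. For each subfamily whose normals do not span $\mathbb R^n$, fix a unit vector parallel to all its members. These vectors form a finite set $\mathcal V$.

Either $x$ is within $Cr$ of a vertex, or all hyperplanes meeting $B(x,R(x))$ are parallel to some $v\in\mathcal V$. In the second case, every chord of $W(x)$ parallel to $v$ lies in one region and has its midpoint on $v\cdot(z-x)=0$. So $v\cdot\nabla\Pi_xf$ is a weighted average of the numbers $v\cdot\nabla f_q$. By Lemma 1, a noiseless LPV satisfies
$$|\theta_j(x(j))|\le C(1+\omega/r)\quad\text{and, in the second case,}\quad|v\cdot\nabla\theta_j|\le C(1+\omega/r). \tag{3}$$

*The noise.* Choose $z_0$ in region 1, off all the hyperplanes. Let $\varphi$ be smooth, compactly supported and equal to $\|z\|^2/2$ on the unit ball. By Sard's theorem, $\nabla\varphi$ has a regular value $b$ with $0<\|b\|<1/2$, such that $b\cdot v\ne0$ for all $v\in\mathcal V$ and $b\cdot(p-z_0)\ne0$ for all vertices $p$. Take $a>0$ so small that
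$$|b\cdot v|>5a,\qquad|b\cdot(p-z_0)|>a(3+4\operatorname{diam}\mathbb X), \tag{4}$$
and the Hessian of $\varphi$ is nonsingular wherever $\|\nabla\varphi-b\|\le5a$.

Near $b$, the function $\varphi$ is an affine function of slope $b$ plus $\|z-b\|^2/2$. Modify the last term inside $B(b,a/2)$, so that it is constant near $b$ and its gradient there has norm less than $a$. Then $\varphi$ is affine near $b$, and its Hessian is still nonsingular where $a\le\|\nabla\varphi-b\|\le5a$.

Use the noise $\eta(k)=h(x(k))$, where
$$h(z)=\Lambda Lr\,\varphi\Big(\frac{z-z_0}{Lr}\Big).$$
Here $L$ is a large constant, and $\Lambda=\kappa\beta/r$ is chosen so that $|h|\le\beta$. Call $j$ *local* if $\|x(j)-z_0\|\le Cr$, with $C$ so large that all other LDs are noiseless. Put $s_j=(\nabla\theta_j-\nabla f_1)/\Lambda$.

Integration by parts shows that, on a full ball, $\nabla\Pi_xh$ is the average of $\nabla h(x+u)$ with weight $r^2-\|u\|^2$. So $S(x)=\nabla\Pi_xh/\Lambda$, as a function of $(x-z_0)/(Lr)$, tends to $\nabla\varphi$ in $C^1$ as $L\to\infty$. For large $L$, it is a local diffeomorphism on the compact set $A=\{3a/2\le\|S-b\|\le9a/2\}$. Therefore
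$$\mu\{x\in A:\|S(x)-y\|\le t\}\le Cr^nt^n\quad\text{for all }y,t. \tag{5}$$
By Lemma 1, local indices satisfy
$$s_j=S(x(j))+O(\omega),\qquad\theta_j(z_0)-f_1(z_0)=o(\Lambda). \tag{6}$$
For large $L$, more than $c$ local LPVs coincide and have $s_j=b$. More than $c$ other LPVs equal $\bar\theta_1$ and have $s_j=0$. Both groups come from region 1, so it remains to show that no path joins them.

*No path exists.* We claim that
$$\|s_j-b\|\le4a\ \text{ and }\ |\theta_j(z_0)-f_1(z_0)|\le a\Lambda\quad\Longrightarrow\quad j\text{ is local}. \tag{7}$$
The hypothesis on $\beta$ makes $(1+\omega/r)/\Lambda$ as small as we wish. If $j$ is not local, (3) gives $|s_j\cdot(x(j)-z_0)|\le2a$. By (4), $x(j)$ is then not within $Cr$ of a vertex. So (3) gives $|v\cdot s_j|\le a$ for some $v\in\mathcal V$, contradicting (4).

Follow a simple path from the first group to the second. By (6), (7) and $\ell=o(\Lambda)$, its indices are local until $\|s_j-b\|$ first exceeds $4a$. Put $t=\kappa_1c^{-1/n}$, and choose the constant in the statement so that $\ell\le\Lambda t/2$. Since $n\ge3$, we have $\omega=o(t)$. While crossing $2a\le\|s_j-b\|\le4a$, the path therefore visits $k=\lfloor a/t\rfloor$ consecutive regressors in $A$, with successive values of $S$ within $t$ of each other.

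By (5), the expected number of such sequences is at most $N(C\kappa_1^n)^{k-1}$. For small $\kappa_1$, this tends to zero faster than any power of $N$. □

*Lemma 5.* If $c\ge N^{6/(n+4)}$ and $\ell\le\beta N^{-1/n}/\log N$, then for some noise of level $\beta$ no cluster is accepted.

*Proof.* Tile $\mathbb R^n$ with cubes $Q$ of side $ar$, where $a$ is a small constant. For $x,x'\in\mathbb X$ at distance $d$, put $w_Q=\nabla\Pi_x1_Q-\nabla\Pi_{x'}1_Q$. We first show that, for every unit vector $v$,
$$\max_Q|v\cdot w_Q|\ge\kappa\min(d,r)/r^2. \tag{8}$$

Rescale so that $r=1$. Then
$$v\cdot w_Q=\int_Q\big(k\,1_{W(x)}-k'1_{W(x')}\big),$$
where $k$ and $k'$ are affine with slopes of order one. If $d\le1$, then $|k-k'|\le Cd$ on both windows. The function
$$\lambda(z)=\big(\|z-x'\|^2-R(x')^2\big)-\big(\|z-x\|^2-R(x)^2\big)$$
is also affine, with slope of norm $2d$.

Thin slabs meet $\partial B(x,R(x))$ in small area. So, by (1), there is a point $z^*$ of this sphere and a ball $B(z^*,\kappa)\subset\mathbb X$ on which $|k|\ge\kappa$, $|k'|\ge\kappa$ and $|\lambda|\ge\kappa d$. Inside this ball one window contains the other. Their difference contains a layer of thickness $\kappa\min(d,1)$ along the sphere. On this difference the integrand has constant sign and modulus at least $\kappa$.

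Sum over the boundedly many cubes meeting $B(z^*,a)$. If $d\le1$, the difference of the windows contributes at least $\kappa a^{n-1}\min(d,a)$ in modulus, and their intersection at most $Ca^nd$. The first term dominates when $a$ and $d$ are below a constant $d_0$. For $d\ge d_0$, the layer contains a whole cube if $a$ is small. This proves (8).

Now let the noise be constant on each cube, with independent values uniform in $[-\beta,\beta]$. By (8), we can choose $n$ vectors $w_Q$, each at distance at least $\kappa\min(d,r)/r^2$ from the span of the previous ones. Condition on the values on the other cubes. The difference between the population slopes of the noise at $x$ and $x'$ then has density at most $C\big(r^2/(\beta\min(d,r))\big)^n$.

By Lemma 1, passing to the empirical slopes of the noise costs $O(\beta\omega/r)$. In the present range of $c$, this is $o(\beta N^{-1/n}/\log N)$. Thus, given the regressors, two indices at distance $d$ are joined with probability at most
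$$C\,\frac{r^n+r^{2n}d^{-n}}{N\log^nN}.$$
W.h.p. all distances between regressors exceed $1/N$, and Markov's inequality then gives $\sum_{i<j}\|x(i)-x(j)\|^{-n}\le N^2\log^2N$ w.h.p. The expected number of edges is therefore at most $Cc(\log N)^{2-n}<c$. Some noise realization yields fewer than $c$ edges, whereas an accepted cluster needs at least $c$. □

*Theorem 1.* Under Assumption 1, there are $\gamma=\gamma(n)>0$ and $\varepsilon_0=\varepsilon_0(n,r^\circ,\operatorname{diam}\mathbb X)>0$ such that w.h.p., for all $n+2\le c\le\varepsilon_0N$:

1. $\beta^*(N,c)\le N^{-\gamma}$.
2. If $c\ge N^{6/(n+4)}$, then $\beta^*(N,c)\le CN^{2/n}c^{-1/2-1/n}(\log N)^{3/2}$.

*Proof.* For $c\ge N^{6/(n+4)}$, Lemmas 3 and 5 exclude every threshold once $\beta\ge C(\omega/r)N^{1/n}\log N$. This is point 2, and the bound is at most $CN^{-(n-2)/(n(n+4))}(\log N)^{3/2}$.

For $N^{\gamma_1}\le c\le N^{6/(n+4)}$, Lemmas 3 and 4 give $\beta^*\le C(r+c^{1/n-1/2}\sqrt{\log N})$. For $c\le N^{\gamma_1}$, Lemma 2 gives $\beta^*\le N^{-\gamma_1}$. All three bounds decay as a power of $N$ that depends only on $n$. □

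The theorem covers continuous and discontinuous maps alike. For $c=\lfloor\varepsilon N\rfloor$, point 2 gives the exponent $(n-2)/(2n)$.

## 4. EXAMPLE

We show that this exponent is attained by the map
$$f(x)=\begin{cases}0&\text{if }x_1\le0,\\ g(x)=2+x_2&\text{if }x_1>0.\end{cases} \tag{9}$$
Fix a small $\varepsilon>0$ and let $c=\lfloor\varepsilon N\rfloor$. Constants may now depend on $\varepsilon$. We give windows measure exactly $\varepsilon$, since the difference $O(1/N)$ affects no estimate.

We first work on the cylinder $Z=\{|x_1|\le1,\ x_2^2+\dots+x_n^2\le1\}$, and later replace it by a polyhedron. Take $\varepsilon<1/5$ so small that $R\le1/4$, and put $T(x)=\Pi_xf$.

The integrals in the normal equations are $C^1$ functions of the center and radius of the ball. Indeed, their derivatives are integrals over the sphere, which meets the discontinuities of the integrands in a null set. Hence $R$ and $T$ are $C^1$. Call $x$ *regular* if the differential of $T$ at $x$ has rank at least two.

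*Lemma 6.* Almost every $x\in Z$ with $|x_1|<R(x)$ is regular. Moreover, there is $d_0\in(0,r)$ such that every $x\in Z$ with $0<R(x)-|x_1|<d_0$ is regular.

*Proof.* Reflection in $x_1=0$ exchanges $f$ and $g-f$. So let $x=-te_1+\rho e$, where $0<t<R$ and $e$ is a unit vector orthogonal to $e_1$. Here $R$ depends only on $\rho$. Write $e_2=ae+be'$, with $b\ge0$ and $e'$ a unit vector orthogonal to $e_1$ and $e$.

Put $u=z-x$, $z_e=z\cdot e$ and $z'=z\cdot e'$. Define the cap $A=W(x)\cap\{z_1>0\}$, its base $S=W(x)\cap\{z_1=0\}$, and
$$w=|W(x)|,\qquad I_0=|A|,\qquad I_1=\int_Au_1,\qquad I_2=\int_Az'^2.$$
By symmetry, the window has centroid $m=x-\Delta e$. The matrix $\int_W(z-m)(z-m)^T$ has eigenvectors $e_1,e,e'$, with eigenvalues $V_1,V_2,V_3$. Let $\sigma$ be the slope of the affine function $T(x)$.

If $\rho\le1-r$, the window is a ball and all $V_i$ equal $V=wr^2/(n+2)$. Then $\sigma\cdot e_1=g(x)I_1/V$ and $\sigma\cdot e_2=I_2/V$, where $I_1,I_2$ depend only on $x_1$. The Jacobian with respect to $(x_1,x_2)$ has modulus $V^{-2}I_1\int_Sz'^2>0$, so $x$ is regular.

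Let $\rho>1-r$. The wall shortens chords parallel to $e$ only at their outer end, so $\Delta>0$. The components of $\sigma$ along $e_1,e,e'$ are
$$\sigma_1=\frac1{V_1}\int_A(2+az_e)u_1,\qquad\sigma_e=\frac1{V_2}\int_A(2+az_e)(z_e-\rho+\Delta),\qquad\sigma'=\frac{bI_2}{V_3}.$$
Let $\partial_1$ be the derivative in $x_1$, and $\partial_\circ$ the derivative along the rotation that turns $e$ towards $e'$. The geometry is fixed in the rotating frame, while $\partial_\circ a=b$, $\partial_\circ b=-a$, $\partial_\circ e=e'$ and $\partial_\circ e'=-e$. The components of $\partial_1\sigma$ and $\partial_\circ\sigma$ along $e_1$ and $e'$ thus have determinant $D/V_1$, where
$$D=t\Big(\int_S(2+az_e)\Big)\Big(\sigma_e-\frac{aI_2}{V_3}\Big)-\frac{1-a^2}{V_3}\int_Az_eu_1\int_Sz'^2. \tag{10}$$

For fixed $t$ and $\rho$, this is a polynomial in $a$. The first bracket is positive on $[-1,1]$, and the second is affine in $a$. If $D$ vanished identically, the second bracket would vanish at $a=\pm1$, hence everywhere. This is impossible, because the last two integrals are positive. So $D\ne0$ except for at most two values of $a$, which proves the first claim.

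Suppose the second claim fails. Then there is a convergent sequence of non-regular points with $\rho>1-r$ and $d=R-t\to0$. Along it, $A$ and $S$ shrink to a point, so $I_2/I_0\to0$ and $|S|^{-1}\int_Sz'^2\to0$. After passing to a subsequence, one of three cases holds.

*Case 1: $\lim\rho>1-r$.* Then $D/(|S|I_0)$ tends to the limit of $Rg(x)^2\Delta/V_2$, which is positive.

In the other two cases $\rho\to1-r$. Then $\Delta\to0$, $V_i\to V$, and $A$ is eventually a full spherical cap.

*Case 2: $b=0$.* The part $\Gamma$ of the ball outside $Z$ eventually lies in $\{u\cdot e\ge r/2\}$. Hence $\Delta\ge\kappa|\Gamma|$, and so $|V_2-V_3|\le C\Delta$. Since $\sigma_e=(g(x)\Delta I_0+aI_2)/V_2$, equation (10) gives
$$D=t|S|g(x)\,\Delta\,\big(g(x)I_0/V_2+O(I_2)\big)>0.$$

*Case 3: $b>0$.* Let $\Psi$ be the value of the fit at a fixed point $z^*$, so that $\Psi=g(x)I_0/w+\sigma\cdot(z^*-m)$. Differentiating and then setting $z^*=m$, we obtain
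$$\partial_1\sigma_1=\frac{g(x)t|S|}{V_1},\qquad\partial_1\Psi=g(x)\Big(\frac{|S|}w-\frac{I_1}{V_1}\Big),$$
$$\partial_\circ\sigma_1=\frac{b\rho I_1}{V_1},\qquad\partial_\circ\Psi=b\Big(\frac{\rho I_0}w-\frac{(\rho-\Delta)I_2}{V_3}\Big).$$
The determinant is $g(x)b\rho/V_1$ times
$$\frac{I_1^2}{V_1}-\frac{|S|(I_1-tI_0)}w-\frac{\rho-\Delta}\rho\,\frac{t|S|I_2}{V_3}. \tag{11}$$
The slice of $A$ at depth $s$ is an $(n-1)$-ball of squared radius $(2+o(1))rs$. Integrating over slices gives
$$I_0\sim\frac{2d|S|}{n+1},\qquad I_1\sim rI_0,\qquad I_1-tI_0\sim\frac{2dI_0}{n+3},\qquad I_2\sim\frac{2rdI_0}{n+3}.$$
So (11), divided by $I_0^2/w$, tends to
$$(n+2)-\frac{n+1}{n+3}-\frac{(n+1)(n+2)}{n+3}=1.$$

In every case the points are eventually regular, a contradiction. □

*Lemma 7.* Let $\zeta=3^{-n-4}\varepsilon$. There are a convex polyhedron $\mathbb X$ with $B(0,1/2)\subset\mathbb X\subset Z$, a number $\varrho>0$ and compact sets $K,P_1,P_2\subset\mathbb X$ such that, for the map $T$ of the domain $\mathbb X$ and $q=1,2$:

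1. All points of $K$ are regular, and $K$ contains $\{\varrho/2\le\|T-\bar\theta_q\|\le4\varrho\}$.
2. Outside region $q$, $\|T-\bar\theta_q\|>4\varrho$.
3. $P_q$ is connected and $\mu(P_q)\ge1/4$. Its windows lie in region $q$, at positive distance from $x_1=0$.
4. $\mu(K\cup P_1\cup P_2)>1-\zeta$.

*Proof.* On $Z$, we have $T=\bar\theta_1=0$ where $x_1\le-R(x)$. On the compact set $\{x_1\ge-R(x)+d_0\}$, the mean of $f$ over the window is positive, so $\|T\|>5\varrho$ there for some $\varrho>0$. By Lemma 6, the compact set $\{\varrho/4\le\|T-\bar\theta_1\|\le5\varrho\}$ consists of regular points. The same holds for $q=2$ by symmetry.

Let $K$ be the union of these two sets and a compact set of regular points that nearly exhausts $\{|x_1|<R(x)\}$. Let $P_q=\{(-1)^qx_1\ge R(x)+d_1\}$, with $d_1>0$ small. It contains the slab $\{(-1)^qx_1\ge1/2\}$, to which each of its points is joined by a segment parallel to $e_1$.

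Now take $\mathbb X=[-1,1]\times\Omega$, where $\Omega$ is a convex polytope inside the unit ball, and intersect the three sets with $\mathbb X$. As $\Omega$ tends to the ball, $Z\setminus\mathbb X$ has vanishing volume and meets the relevant spheres in uniformly vanishing area. So the maps $R$ and $T$ of $\mathbb X$ converge to those of $Z$, uniformly with their derivatives. All four properties hold once $\Omega$ is close enough to the ball. □

Fix this polyhedron and put
$$\beta=N^{1/n-1/2}(\log N)^{-3},\qquad\delta=N^{-1/n}\log^2N,$$
so that $\beta\delta=o(N^{-1/2})$. The next lemma shows that noise can move the LPVs in relatively few ways. Its last step uses the stratified sampling technique of discrepancy theory (Beck and Chen, 1987).

*Lemma 8.* Let $\alpha,\alpha'>0$. There is a deterministic family $\mathcal G$ of $\exp(o(\sqrt N))$ maps $\mathbb X\to\mathbb R^{n+1}$, whose sup norms and Lipschitz constants tend to zero uniformly, with the following property. With probability at least $1-\alpha'-o(1)$, for every noise of level $\beta$ some $G\in\mathcal G$ satisfies
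$$\|\theta_j-(T+G)(x(j))\|\le\alpha N^{-1/2}\quad\text{for all }j.$$

*Proof.* Write $\theta_j=\hat\Pi_jf+\hat\Pi_j\eta$ and $\phi(z)=[z^T\ 1]^T$.

*The noiseless part.* Let $\psi$ collect the entries of $\phi\phi^T$ and $\phi f$. With $\mu_N$ the empirical law, put
$$Y_N(x,R)=\sqrt N\int_{B(x,R)}\psi\,d(\mu_N-\mu).$$
Balls form a Vapnik–Chervonenkis class and $\psi$ is bounded. By the uniform central limit theorem (van der Vaart and Wellner, 1996), $Y_N$ converges in law, in the sup norm, to a process with continuous paths.

Recall that $\int_{B(x,R)}\psi\,d\mu$ is $C^1$, and that $\partial_R\mu(B(x,R))\ge\kappa$ at $R=R(x)$ by (1). Linearize first the equation for the radius of $\mathcal C_j$, and then the normal equations. This gives, uniformly in $j$,
$$\sqrt N\big(\hat\Pi_jf-T(x(j))\big)=H(x(j))\,Y_N\big(x(j),R(x(j))\big)+o_P(1),$$
where $H$ is a continuous deterministic matrix function. The limit law is tight, and Lipschitz maps are dense among continuous ones. So there is a finite set of Lipschitz maps $U$, independent of $N$, such that with probability at least $1-\alpha'-o(1)$ one of them is within $\alpha/2$ of the left side at every $x(j)$.

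*The noise part.* Tile $\mathbb R^n$ with cubes of side $\delta$. W.h.p. every cube contains at most $2N\delta^n/|\mathbb X|$ regressors, and every cube inside $\mathbb X$ contains at least one. On each cube $Q\subset\mathbb X$ let $\xi=\sum_{x(k)\in Q}\eta(k)/(N\mu(Q))$, and let $\xi=0$ elsewhere. Then $|\xi|\le2\beta$.

The cubes within $O(\delta)$ of $\partial W(x(j))$ have total measure $O(\delta)$, and $\phi$ varies by $O(\delta)$ on a cube. The radius and the normalized Gram matrix of $\mathcal C_j$ are within $O(\omega)=o(\delta)$ of their population values. Hence, for every noise of level $\beta$,
$$\hat\Pi_j\eta=\Pi_{x(j)}\xi+O(\beta\delta). \tag{12}$$
By (2), the maps $x\mapsto\Pi_x\xi$ are $C\beta$-Lipschitz.

*Counting these maps.* By scaling and splitting $\xi$ into two parts, it suffices to treat $0\le\xi\le1$ with accuracy $O(\delta)$. Move the mass that $\xi\,d\mu$ gives to each cube to the center of that cube. This changes $\int_{W(x)}\phi\,\xi\,d\mu$ by $O(\delta)$.

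Group the cubes into blocks of side $a$, where $a^{(n+1)/2}\sqrt{\log N}\asymp\delta$. In each block, move all the mass to one center, chosen at random in proportion to its mass. For fixed $x$, the change in the integral is a sum of independent centered terms. The $O(a^{1-n})$ blocks meeting the sphere contribute $O(a^n)$ each, and the other $O(a^{-n})$ blocks contribute $O(a^{n+1})$ each. By Hoeffding's inequality, for some choice of centers the change is $O(\delta)$ at all points of a $\delta$-net of $\mathbb X$.

Round the block masses to multiples of $\delta a^n$, at a further cost $O(\delta)$. The logarithm of the number of possible outcomes is at most
$$Ca^{-n}\log N\le CN^{2/(n+1)}(\log N)^{1-3n/(n+1)}=o(\sqrt N).$$
Two functions $\xi$ with the same outcome give maps $\Pi_x\xi$ within $O(\delta)$ on the net, hence everywhere by (2). Choose one representative for each outcome and undo the scaling and splitting. The maps $G(x)=N^{-1/2}U(x)+\Pi_x\xi$ so obtained form the required family. □

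*Theorem 2.* Let $n\ge3$, and let $\varepsilon>0$ be small enough in terms of $n$. Consider the map (9) on the polyhedron of Lemma 7, with independent uniform regressors and $c=\lfloor\varepsilon N\rfloor$. W.h.p.
$$N^{-\frac{n-2}{2n}}(\log N)^{-3}\ \le\ \beta^*(N,c)\ \le\ CN^{-\frac{n-2}{2n}}(\log N)^{3/2}.$$
The lower bound is achieved with $\ell=\alpha N^{-1/2}$, for a small constant $\alpha>0$.

*Proof.* Theorem 1 gives the upper bound. Its $\varepsilon_0$ does not depend on $\varepsilon$, because $r^\circ=1/2$ and $\operatorname{diam}\mathbb X\le3$.

For the lower bound, we first exclude long chains in $K$. We count paths as in (Klutchnikoff *et al.*, 2022), but uniformly over $\mathcal G$. Near each point of $K$ there is a two-dimensional direction along which $T$ is bi-Lipschitz. For large $N$, the same holds for $T+G$, uniformly in $G\in\mathcal G$. By compactness and Fubini's theorem,
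$$\mu\{x\in K:\|(T+G)(x)-y\|\le3\ell\}\le C\ell^2=C\alpha^2/N$$
for all $y$, with $C$ independent of $\alpha$.

Call two regressors in $K$ *$G$-close* if their images under $T+G$ are within $3\ell$. Put $k=\lfloor\varrho/\ell\rfloor$ and $k'=\lceil\zeta N\rceil$. The expected number of sequences of $k$ distinct, successively $G$-close regressors is at most $N(C\alpha^2)^{k-1}$. The expected number of sets of $k'$ disjoint $G$-close pairs is at most $(C\alpha^2N)^{k'}/k'!$.

For small $\alpha$, both numbers are at most $\exp(-\kappa\sqrt N)$, so we may take a union bound over $\mathcal G$. Since $\alpha'$ in Lemma 8 is arbitrary, w.h.p. the following holds for every noise of level $\beta$:

$(*)$ The subgraph induced by the regressors in $K$ has no simple path with $k$ vertices and no $k'$ disjoint edges.

Every point of $\mathbb X$ is within $C\delta$ of a regressor, and the LDs centered within $C\delta$ of $P_q$ are pure. By (12), the LPVs of two such regressors at distance $O(\delta)$ differ by $O(\beta\delta)=o(\ell)$. As $P_q$ is connected, all its regressors belong to one cluster $\mathcal D_q$. This cluster is accepted, since $\mu(P_q)\ge1/4$.

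Suppose $\mathcal D_q$ contains a point of the other region. We have $\theta_j=T(x(j))+o(1)$ uniformly in $j$. By Lemma 7, some simple path then crosses the shell $\varrho\le\|\theta-\bar\theta_q\|\le3\varrho$. It has $k$ consecutive vertices in the shell, and their regressors lie in $K$. This contradicts $(*)$.

Finally, suppose there is a third accepted cluster, and take a maximal set of disjoint edges in it. The unmatched LPVs are at mutual distance at least $\ell$, and each is adjacent to a matched one. By a volume comparison, a matched vertex has at most $3^{n+1}$ unmatched neighbors. So the matching has more than $\varepsilon N/3^{n+2}=9\zeta N$ edges.

This cluster avoids $P_1\cup P_2$, and w.h.p. at most $2\zeta N$ regressors lie outside $K\cup P_1\cup P_2$. Hence more than $7\zeta N$ of these edges have both ends in $K$, again contradicting $(*)$. The classification is therefore optimal. □

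*Remark 1.* For the map (9), comparing $y(k)$ with $1/2$ classifies every datapoint whenever $\beta<1/2$. The decay in Theorem 2 is thus due to the algorithm and not to a lack of information in the data.

## 5. DISCUSSION AND CONCLUDING REMARKS

Under Assumption 1, the small-noise guarantee of Ferrari-Trecate and Muselli (2003) cannot be made uniform in the sample size by tuning $\ell$ and $c\le\varepsilon_0N$. This is so even though optimal classification allows many points to be neglected. For LDs holding a fixed small fraction of the data, the best exponent over all maps and domains is exactly $(n-2)/(2n)$, which is $1/6$ in dimension three.

We did not optimize $\gamma$, and sharpness is proved only for LDs of linear size. The bounds concern worst-case noise and a threshold fixed before the outputs are seen. They leave open independent zero-mean noise, thresholds read from the dendrogram, dimensions one and two, and LDs larger than $\varepsilon_0N$. They also do not cover the dependent regressors produced by a piecewise ARX model.
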